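# A Sharp Kernel Decay Threshold for Universal Consistency of Rare Class Kernel Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

RankRC makes kernel ranking affordable on unbalanced data by centring kernel functions at rare class points only. The known bound on its distance from RankSVM does not decrease with the sample size, which leaves open whether this restriction prevents learning. We show that the answer depends on the tail of the kernel. Consider an analytic Gaussian scale mixture on $\mathbb R^d$ that decays like $r^{-s}$, with its width tuned on the data. For the hinge loss, the logistic loss and other nonincreasing convex Lipschitz losses, RankRC is universally consistent if $s>d-2$, that is, if the kernel decays faster than the Newtonian potential. If $s<d-2$, no rule for choosing the width and the penalty is universally consistent. There is then a separable problem on which, for every width and every penalty, the limiting AUC is as close to zero as we please. For losses that are not monotone, the exact condition is $s\ge d-1$. Thus the Gaussian kernel is consistent in all dimensions, the Cauchy kernel exactly when $d\le3$, and the inverse multiquadric exactly when $d\le2$. RankSVM is consistent in all of these cases.

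*Keywords:* rare class, AUC, ranking loss, universal consistency, Nyström method, Riesz potential

## 1. Introduction

In applications such as fraud detection and medical screening, the class of interest makes up a small part of a large dataset. A natural goal is to maximize the area under the ROC curve (AUC), and a convex relaxation of this goal gives kernel RankSVM (Herbrich et al., 2000). Its kernel matrix is often too large to store. Tayal et al. (2015) therefore introduce RankRC, which keeps all the data in the loss but builds the hypothesis from rare class kernel functions alone. Like the LAGO method of Zhu et al. (2006), it is motivated by a model in which the majority density is nearly flat around each rare example.

Tayal et al. (2018) compare the two methods without such a model. For a kernel bounded by $\kappa$ and a penalty $\lambda$, they show that omitting fractions $p_+$ and $p_-$ of the two classes from the representation moves the hypothesis by at most $(2\kappa/\lambda)\sqrt{p_++p_-}$. For RankRC itself $p_+=0$ and $p_-=1$, so the bound equals $2\kappa/\lambda$ at every sample size.

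Other available theory does not close this gap. Consistency and learning rates for kernel ranking concern the unrestricted hypothesis (Clémençon et al., 2008; Lei and Shi, 2023). RankRC is a Nyström method, but the standard statistical guarantees draw landmarks from the whole sample (Rudi et al., 2015; Della Vecchia et al., 2024) or, under covariate shift, from both samples (Myleiko et al., 2026). In RankRC, the entire majority class may stay at a fixed distance from every landmark.

This paper asks for which kernels RankRC attains the optimal risk on every distribution. To our knowledge the question has not been studied. We obtain the following answers in terms of the decay exponent $s$ of the kernel.

- For nonincreasing losses, RankRC with a tuned width is universally consistent when $s>d-2$. No densities, overlap or flatness are assumed.
- When $s<d-2$, there is one separable problem that defeats all widths and all penalties. RankRC orders almost every pair in it incorrectly.
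- For losses that are not monotone, universal consistency holds exactly when $s\ge d-1$.
- Small widths are indispensable. If the width is bounded below, even the Gaussian kernel fails.

The special role of the exponent $d-2$ is classical in potential theory (Landkof, 1972), and we use the domination principle from that theory. Our contribution is to show that this exponent governs learning from a rare class representation.

Section 2 fixes the setting and identifies the large sample limit of RankRC. Section 3 proves consistency, and Section 4 constructs the counterexamples. Section 5 treats multi-level and mixed representations, and Section 6 concludes.

## 2. Ranking Risk, Radial Kernels, and Rare Class Ranking

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $B(x,r)$ is a closed ball.

### 2.1. Ranking risk and AUC

Let $P_+$ and $P_-$ be compactly supported Borel probability measures on $\mathbb R^d$, describing the rare and majority classes. Put $A=\operatorname{supp}P_+$ and $\rho=P_++P_-$.

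A *loss* is a convex, 1-Lipschitz function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\ell'(0)<0$. It is *one-sided* if it is nonincreasing, and *two-sided* otherwise. The hinge, smoothed hinge and logistic losses are one-sided, while $|1-t|$ is two-sided. For independent $X\sim P_+$ and $Z\sim P_-$, define

$$R(f)=\mathbb E\,\ell\big(f(X)-f(Z)\big),\qquad \mathrm{AUC}(f)=\mathbb P\big(f(X)>f(Z)\big)+\tfrac12\mathbb P\big(f(X)=f(Z)\big).$$

Let $R^*$ and $\mathrm{AUC}^*$ be the optimal values over Borel functions. Truncating $f$ moves each difference $f(x)-f(z)$ towards zero, so by convexity and dominated convergence $R^*$ is also the infimum over bounded functions. Adding a constant to $f$ does not change $R$, and

$$|R(f)-R(g)|\le\|f-g\|_{L^1(\rho)}. \tag{1}$$

A method is *universally consistent* if its risk tends to $R^*$ in probability for all $P_+$ and $P_-$. For differentiable one-sided losses, convergence of the risk to $R^*$ implies convergence of the AUC to $\mathrm{AUC}^*$ (Gao and Zhou, 2015). This covers the logistic loss and the smoothed hinge used to implement RankRC.

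### 2.2. Radial kernels and their decay exponent

We consider kernels

$$k_\sigma(x,y)=\psi(|x-y|/\sigma),\qquad \psi(r)=\int_0^\infty e^{-tr^2}\,dF(t),$$

where $F$ is a probability measure on $(0,\infty)$. Call the kernel *admissible* if $\int e^{at}\,dF(t)<\infty$ for some $a>0$ and the *decay exponent*

$$s=\lim_{r\to\infty}\frac{-r\psi'(r)}{\psi(r)}$$

exists in $(0,\infty]$. All kernels below are admissible.

The Gaussian kernel has $s=\infty$. Gamma distributions $F$ give the rational quadratic kernels $\psi(r)=(1+r^2)^{-s/2}$. These include the Cauchy kernel ($s=2$) and the inverse multiquadric ($s=1$).

Integrating the logarithmic derivative gives

$$\psi(tr)/\psi(r)\to t^{-s}\qquad(r\to\infty,\ t>0). \tag{2}$$

If $p>s$, then $r^p\psi(r)$ is eventually increasing. Since $\psi$ is positive and decreasing with $\psi(0)=1$, it follows that

$$\psi(a)\le C_p\,(b/a)^p\,\psi(b)\qquad(0<a\le b). \tag{3}$$

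Let $H^\sigma$ be the reproducing kernel Hilbert space of $k_\sigma$, with norm $\|\cdot\|_\sigma$. Its elements have the form $\int e^{i\xi\cdot x/\sigma}g(\xi)\,d\Lambda(\xi)$ with $g\in L^2(\Lambda)$, where $\Lambda$ is the $F$-mixture of the normal laws $N(0,2tI)$. Since $\Lambda$ has an exponential moment, every element is real analytic. Since $\Lambda$ has full support, no nonzero finite signed measure annihilates $H^\sigma$. Hence $H^\sigma$ is dense in $L^1(\rho)$.

For a closed set $E$, let $H_E^\sigma$ be the closed span of $\{k_\sigma(\cdot,y):y\in E\}$. Its orthogonal complement consists of the elements that vanish on $E$. It contains $K_\sigma\omega=\int k_\sigma(\cdot,y)\,d\omega(y)$ for every finite signed measure $\omega$ on $E$.

### 2.3. RankRC with a tuned width

Take independent samples $X_1,\dots,X_{m_+}$ from $P_+$ and $Z_1,\dots,Z_{m_-}$ from $P_-$, where $m_-\ge m_+\to\infty$. The RankRC hypothesis $\hat f_{\sigma,\lambda}$ minimizes

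$$\hat R(f)+\frac\lambda2\|f\|_\sigma^2,\qquad \hat R(f)=\frac1{m_+m_-}\sum_{i,j}\ell\big(f(X_i)-f(Z_j)\big), \tag{4}$$

over $f\in\operatorname{span}\{k_\sigma(\cdot,X_i)\}$. *Tuned RankRC*, denoted $\hat f$, minimizes (4) over $\sigma\in\{1,1/2,\dots,1/m_+\}$ as well. Its penalty satisfies $\lambda\to0$ and $\lambda m_+/\log m_+\to\infty$.

A standard argument identifies the limits of both estimators.

**Lemma 1.** *(a) For fixed $\sigma$ and $\lambda$, we have $\|\hat f_{\sigma,\lambda}-f_{\sigma,\lambda}\|_\sigma\to0$ in probability, where $f_{\sigma,\lambda}$ is the unique minimizer of $R(f)+\frac\lambda2\|f\|_\sigma^2$ over $H_A^\sigma$.*

*(b) The risk of tuned RankRC converges in probability to*

$$R_0=\inf_{n\ge1}\ \inf_{f\in H_A^{1/n}}R(f).$$

PROOF. Comparison with $f=0$ shows that all the minimizers have norm at most $L=\sqrt{2\ell(0)/\lambda}$. Let $\Gamma_\sigma=\sup_{\|f\|_\sigma\le L}|\hat R(f)-R(f)|$.

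The quantity $\hat R(f)$ is the average, over injections $\pi$ of $\{1,\dots,m_+\}$ into $\{1,\dots,m_-\}$, of the i.i.d. means $m_+^{-1}\sum_i\ell(f(X_i)-f(Z_{\pi(i)}))$. Symmetrization and contraction therefore give $\mathbb E\Gamma_\sigma\le CL/\sqrt{m_+}$ with an absolute constant (Bartlett and Mendelson, 2002). Since $\|f\|_\infty\le\|f\|_\sigma$, the bounded differences inequality gives

$$\mathbb P(\Gamma_\sigma>\mathbb E\Gamma_\sigma+t)\le e^{-m_+t^2/(4L^2)}.$$

In both (a) and (b), a union bound shows that the maximum of $\Gamma_\sigma$ over the widths in use tends to zero in probability.

The rare sample is almost surely contained in $A$ and dense in it. So for fixed $f\in H_A^\sigma$, the orthogonal projection of $f$ onto the sample span converges to $f$ in norm. Take $f=f_{\sigma,\lambda}$ in (a), take any $f\in H_A^{1/n}$ in (b), and use its projection as a competitor in (4). The estimator $g$ then satisfies, with each norm taken in its own space,

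$$R(g)+\tfrac\lambda2\|g\|^2\le R(f)+\tfrac\lambda2\|f\|^2+o_{\mathbb P}(1).$$

Part (a) follows by strong convexity. Part (b) follows because $\lambda\to0$ and $R(\hat f)\ge R_0$. □

The same proof applies to RankSVM, with $A$ replaced by $\operatorname{supp}\rho$. Projection onto $H^\sigma_{\operatorname{supp}\rho}$ preserves values on $\operatorname{supp}\rho$, so this space is dense in $L^1(\rho)$. By (1), RankSVM is universally consistent for every admissible kernel and every loss, even at a fixed width.

## 3. Consistency of RankRC Above the Threshold

By Lemma 1, consistency means that $R_0=R^*$. We study the functions that remain available as the width shrinks:

$$W=\Big\{w\in L^1(\rho):\ \operatorname{dist}_{L^1(\rho)}\big(w,\ H_A^\sigma+\mathbb R\big)\to0\ \text{ as }\sigma\to0\Big\}.$$

This is a closed linear subspace that contains the constants. By (1),

$$R_0\le\inf_{w\in W}R(w). \tag{5}$$

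The set $A$ can be an arbitrary compact set, so we first replace it by a set with smooth structure. That analytic kernels cannot distinguish certain closed sets is known from work on support estimation (De Vito et al., 2014). Here this property is useful.

**Lemma 2.** *There is a closed set $V\supseteq A$ with $H_A^\sigma=H_V^\sigma$ for all $\sigma$. Either $V=\mathbb R^d$, or $V$ is a countable union of embedded analytic submanifolds of dimensions at most $d-1$.*

PROOF. Let $V$ be the common zero set of all real analytic functions on $\mathbb R^d$ that vanish on $A$. An element of $H^\sigma$ vanishes on $A$ if and only if it vanishes on $V$. Thus the two subspaces have the same orthogonal complement.

The common zero set of any family of real analytic functions on $\mathbb R^d$ is a real analytic set (Whitney and Bruhat, 1959). Every real analytic set is a locally finite union of embedded analytic submanifolds (see Bierstone and Milman, 1988, Section 2). If one of these has dimension $d$, the identity theorem gives $V=\mathbb R^d$. □

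Each manifold contributes functions to $W$, of a kind that depends on its dimension. For finite $s$, write

$$I_s\omega(x)=\int|x-y|^{-s}\,d\omega(y)$$

for the Riesz potential of $\omega$.

**Lemma 3.** *Let $M\subseteq V$ be an embedded submanifold of dimension $j$. Let $\varphi\in C_c(M)$ be extended by zero, and put $\omega=\varphi\,\mathrm{vol}_M$.*

*(a) If $j\le s$, then $\varphi\in W$.*

*(b) If $j>s$, then $I_s\omega$ is bounded and belongs to $W$.*

PROOF. By Lemma 2, $K_\sigma\omega\in H_A^\sigma$. Let $v_j$ be the volume of the unit ball in $\mathbb R^j$, with $v_0=1$. The ratios

$$Q(x,r)=\frac{\omega(B(x,r))}{v_j\min(r,1)^j}$$

are uniformly bounded, also with $|\omega|$ in place of $\omega$. Moreover $Q(x,r)\to\varphi(x)$ as $r\to0$, for every $x\in\mathbb R^d$.

(a) Put $\kappa_\sigma(r)=-\psi'(r/\sigma)/\sigma$ and $c_\sigma=\int_0^\infty\min(r,1)^j\kappa_\sigma(r)\,dr$. By Fubini's theorem,

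$$\frac{K_\sigma\omega(x)}{v_jc_\sigma}=\int_0^\infty Q(x,r)\,\frac{\min(r,1)^j\kappa_\sigma(r)}{c_\sigma}\,dr. \tag{6}$$

This averages $Q(x,\cdot)$ against a probability density. For $0<\delta<1$, its mass on $[\delta,\infty)$ is at most $\psi(\delta/\sigma)/c_\sigma$.

If $j=0$, then $c_\sigma=1$ and this mass tends to zero. If $j\ge1$, then $c_\sigma=\int_0^1jr^{j-1}\psi(r/\sigma)\,dr$. By (2) and Fatou's lemma,

$$\liminf_{\sigma\to0}\frac{c_\sigma}{\psi(\delta/\sigma)}\ge\int_0^\delta jr^{j-1}(\delta/r)^s\,dr=\infty,$$

because $s\ge j$. In both cases (6) converges boundedly and pointwise to $\varphi$, and hence in $L^1(\rho)$.

(b) Choose $p\in(s,j)$. By (2), the ratio $\psi(|x-y|/\sigma)/\psi(1/\sigma)$ tends to $|x-y|^{-s}$ for $y\ne x$. By (3), it is at most $C(1+|x-y|^{-p})$. Since $|\omega|(B(x,r))\le Cr^j$, the $|\omega|$-integral of this majorant is bounded uniformly in $x$. Hence $K_\sigma\omega/\psi(1/\sigma)$ converges boundedly and pointwise to $I_s\omega$. □

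In case (b) the limiting functions are no longer local. The next lemma controls them, and it is where the exponent $d-2$ enters.

We use the *domination principle* (Landkof, 1972, Theorems 1.27 and 1.29). Let $d\ge2$ and $d-2<s<d$, and let $\mu,\nu$ be finite positive measures with $\int I_s\mu\,d\mu<\infty$. If $I_s\mu\le I_s\nu$ holds $\mu$-almost everywhere, then it holds everywhere.

**Lemma 4.** *Let $d\ge2$ and $d-2<s<d$. Let $\tau=\tau^+-\tau^-$ be the Jordan decomposition of a compactly supported signed measure of total mass zero. If $I_s\tau^+=I_s\tau^-<\infty$ holds $\tau^+$-almost everywhere, then $\tau=0$.*

PROOF. The restriction of $\tau^+$ to $\{I_s\tau^+\le n\}$ has finite energy. Apply the domination principle to it and let $n\to\infty$. This gives $I_s\tau^+\le I_s\tau^-$ everywhere. Thus the locally integrable function $v=-I_s\tau$ is nonnegative.

Put $b=\int y\,d\tau(y)$. Since $\tau$ has mass zero, Taylor expansion gives

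$$v(x)=-s\,|x|^{-s-2}\,x\cdot b+O(|x|^{-s-2})\qquad(|x|\to\infty).$$

If $b\ne0$, this is negative at large positive multiples of $b$. So $b=0$ and $v(x)=O(|x|^{-s-2})$. As $s+2>d$, the function $v$ is integrable.

For $\xi\neq0$, its Fourier transform is $\hat v(\xi)=-c_{d,s}|\xi|^{s-d}\hat\tau(\xi)$, with $c_{d,s}>0$. The mass and first moment of $\tau$ vanish, so $\hat\tau(\xi)=O(|\xi|^2)$. Using $s+2>d$ again,

$$\int v=\lim_{\xi\to0}\hat v(\xi)=0.$$

Hence $v=0$ almost everywhere, so $\hat\tau=0$ and $\tau=0$. □

We can now describe $W$. Let $\mathcal C$ be the cone of nonnegative functions in $L^1(\rho)$ that vanish on $A$.

**Theorem 5.** *Let $A$ be any nonempty compact set and $\rho$ any finite, compactly supported positive measure.*

*(a) If $s\ge d-1$, then $W$ contains every function in $L^1(\rho)$ that is constant outside $A$.*

*(b) If $s>d-2$, then $W+\mathcal C$ is dense in $L^1(\rho)$.*

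PROOF. If $V=\mathbb R^d$, then $H_A^\sigma=H^\sigma$ and $W=L^1(\rho)$. Otherwise, let $V_0$ be the union of the manifolds in Lemma 2 of dimension at most $s$, and let $V_1$ be the union of the others.

For each manifold $M$, the space $C_c(M)$ is dense in $L^1(\rho|_M)$. By Lemma 3(a), $W$ therefore contains every integrable function that vanishes outside $V_0$. If $s\ge d-1$, then $V_0\supseteq A$, which proves (a).

Suppose that (b) fails. By the Hahn–Banach theorem, there is a nonzero signed measure $\tau$, with bounded density relative to $\rho$, that annihilates $W$ and is nonpositive outside $A$. It has total mass zero and vanishes on all Borel subsets of $V_0$. Hence $\tau^+$ is nonzero and concentrated on $V_1$. In particular $V_1\neq\emptyset$. This forces $d-2<s<d-1$ and $d\ge2$, and the manifolds forming $V_1$ have dimension $d-1$.

Fix a point $x$ on one such manifold $M$. For small $r$, choose a probability measure $\omega_r=\varphi_r\,\mathrm{vol}_M$ supported in $B(x,r)$, with $\varphi_r\in C_c(M)$ and $0\le\varphi_r\le Cr^{1-d}$. Then, with constants independent of $r$ and $y$,

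$$c\,\max(r,|x-y|)^{-s}\le I_s\omega_r(y)\le C\,\max(r,|x-y|)^{-s}. \tag{7}$$

The lower bound follows from the triangle inequality, as does the upper bound when $|x-y|\ge2r$. When $|x-y|<2r$, use $\omega_r(B(y,t))\le C(t/r)^{d-1}$ and $s<d-1$.

By Lemma 3(b), $I_s\omega_r\in W$, so

$$\int I_s\omega_r\,d\tau^+=\int I_s\omega_r\,d\tau^-. \tag{8}$$

As $r\to0$, we have $I_s\omega_r(y)\to|x-y|^{-s}$ for every $y$. The two sides of (8) therefore tend to $I_s\tau^+(x)$ and $I_s\tau^-(x)$. For a finite limit this follows from (7) and dominated convergence, and for an infinite limit from Fatou's lemma. Thus $I_s\tau^+=I_s\tau^-$ on $V_1$.

It remains to show that this common value is finite $\tau^+$-almost everywhere. Put

$$J^\pm(r)=\int\max(r,|x-y|)^{-s}\,d\tau^\pm(y)=s\int_r^\infty\tau^\pm(B(x,t))\,t^{-s-1}\,dt.$$

By (7) and (8), $J^+(r)\le CJ^-(r)$ for small $r$. The measures $\tau^+$ and $\tau^-$ are mutually singular, so Besicovitch's differentiation theorem (Mattila, 1995, Chapter 2) gives

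$$\tau^-(B(x,t))/\tau^+(B(x,t))\to0\qquad(t\to0)$$

for $\tau^+$-almost every $x$. At such a point, $I_s\tau^+(x)=\infty$ would imply $J^+(r)\to\infty$ and then $J^-(r)/J^+(r)\to0$, which is impossible.

Lemma 4 now gives $\tau=0$, a contradiction. □

Part (b) says that the rare class can approximately match a target on $A$ while staying below it elsewhere. This is all that a one-sided loss requires.

**Theorem 6.** *Tuned RankRC is universally consistent if $s\ge d-1$. For one-sided losses, it is universally consistent if $s>d-2$.*

PROOF. Let $s\ge d-1$, and let $g$ be a bounded Borel function. Outside $A$, replace $g$ by its conditional $P_-$-mean over $A^c$, or by zero if $P_-(A^c)=0$. By Jensen's inequality the risk does not increase. By Theorem 5(a) the new function lies in $W$. Hence $\inf_WR=R^*$.

Now let $s>d-2$ and let $\ell$ be one-sided. Adding an element of $\mathcal C$ can only raise majority scores and leaves rare scores unchanged. So $R(w)\le R(w+g)$ for $w\in W$ and $g\in\mathcal C$. Theorem 5(b) and (1) again give $\inf_WR=R^*$.

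In both cases the claim follows from (5) and Lemma 1(b). □

## 4. Ranking in Reverse: A Rare Class Example on Three Spheres

In this section we show that both thresholds are sharp. Let $U_r$ be the uniform distribution on the sphere $|x|=r$. For $0<\varepsilon,\delta\le\frac12$, set

$$P_+=U_1,\qquad P_-=(1-\varepsilon)U_{1-\delta}+\varepsilon U_3. \tag{9}$$

The supports are disjoint, so $R^*=\inf\ell$. Put $\gamma=\ell(0)-\inf\ell>0$, which is the excess risk of the zero function. Since $\ell(t)\ge\ell(0)$ for $t\le0$, we have $1-\mathrm{AUC}(f)\le(R(f)-R^*)/\gamma$. In particular, the AUC of RankSVM tends to 1 under the penalty schedule of Section 2.3.

Let $u_\sigma(r)$ be the value of the radial function $K_\sigma U_1$ at radius $r$, and define

$$\theta_\sigma=\frac{u_\sigma(1-\delta)-u_\sigma(1)}{u_\sigma(1)-u_\sigma(3)}.$$

The denominator is positive. Indeed, a point of radius 3 is at distance at least 2 from the unit sphere, whose diameter is 2.

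Averaging over the orthogonal group is a contraction of $H^\sigma$. It sends $k_\sigma(\cdot,a)$ to $K_\sigma U_1$ for each $a\in A$. So the average $\bar f$ of any $f\in H_A^\sigma$ is a multiple of $K_\sigma U_1$. Let $b$ be the value of $\bar f$ at radius 1 minus its value at radius 3. Jensen's inequality gives

$$R(f)\ge R(\bar f)=\Phi_\sigma(b):=(1-\varepsilon)\,\ell(-\theta_\sigma b)+\varepsilon\,\ell(b). \tag{10}$$

We need estimates of $\theta_\sigma$ that are uniform in the width.

**Lemma 7.** *(a) If $s<d-1$, then $\sup_{\sigma>0}|\theta_\sigma|\to0$ as $\delta\to0$.*

*(b) Suppose either that $s<d-2$ and $\Sigma=(0,\infty)$, or that $s$ is arbitrary and $\Sigma=[\sigma_0,\infty)$ with $\sigma_0>0$. Then $c\delta\le\theta_\sigma\le C\delta$ for all sufficiently small $\delta$, uniformly in $\sigma\in\Sigma$.*

PROOF. The function $\chi(r)=-\psi'(r)/r=2\int te^{-tr^2}dF(t)$ is continuous, positive and decreasing on $[0,\infty)$. Put $w_\sigma(t)=\chi(t/\sigma)/\chi(1/\sigma)$. If $s$ is finite, $\chi(r)$ is comparable to $\psi(r)/(1+r)^2$. Hence (3) gives, for any fixed $q>s+2$ and all $\sigma>0$,

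$$c\le w_\sigma(t)\le Ct^{-q}\qquad(0<t\le4). \tag{11}$$

For $\sigma\ge\sigma_0$, (11) holds with $q=0$ for every admissible kernel. We may thus take $q<d+1$ in (a) and $q<d$ in (b). Choose $\eta<\min(1,d-q)$, with $\eta>-1$ in (a) and $\eta>0$ in (b).

Fix a unit vector $e$, let $X\sim U_1$, and write $D_r=|re-X|$ and $D=D_1$. Then $D_r^2=(1-r)^2+rD^2$. Differentiating $u_\sigma(r)=\mathbb E\psi(D_r/\sigma)$ gives

$$\frac{u_\sigma'(r)}{N_\sigma}=-\mathbb E\big[w_\sigma(D_r)D^2\big]+2(1-r)\,\mathbb E\,w_\sigma(D_r),\qquad N_\sigma=\frac{\chi(1/\sigma)}{2\sigma^2}. \tag{12}$$

For $\frac12\le r\le3$, we have $\max(|1-r|,D/2)\le D_r\le4$. Also $\mathbb ED^2=2$, and $\mathbb ED^{-a}<\infty$ whenever $a<d-1$. Since $q-2<d-1$, the first expectation in (12) lies between two positive constants. Since $q-1+\eta<d-1$, for $r\neq1$ we also have

$$|1-r|\,\mathbb E\,w_\sigma(D_r)\le C|1-r|^\eta\,\mathbb ED_r^{-(q-1+\eta)}\le C|1-r|^\eta.$$

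Both terms of (12) are negative for $r>1$. Integrating over $[1,3]$ and over $[1-\delta,1]$ yields

$$c\le\frac{u_\sigma(1)-u_\sigma(3)}{N_\sigma}\le C,\qquad c\delta-C\delta^{1+\eta}\le\frac{u_\sigma(1-\delta)-u_\sigma(1)}{N_\sigma}\le C\delta+C\delta^{1+\eta}.$$

Both claims follow from the choice of $\eta$. □

When $\theta_\sigma$ is small and positive, a radial hypothesis cannot place the rare class above both majority spheres. The loss favours a large margin against the few distant points, and accepts a small negative margin against all the others.

**Theorem 8.** *Let $\ell$ be any loss, and assume one of the following:*

1. *$s<d-2$ and $\Sigma=(0,\infty)$;*
2. *$d\ge3$, $\psi(r)=(1+r^2)^{-(d-2)/2}$ and $\Sigma=(0,\infty)$;*
3. *$s$ is arbitrary and $\Sigma=[\sigma_0,\infty)$ with $\sigma_0>0$.*

*For each $\varepsilon\in(0,\frac12]$, there is a $\delta$ for which problem (9) has these properties.*

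*(a) $R(f)-R^*\ge(1-\varepsilon)\gamma$ for all $\sigma\in\Sigma$ and all $f\in H_A^\sigma$.*

*(b) For every $\sigma\in\Sigma$ and $\lambda>0$, $\mathrm{AUC}(\hat f_{\sigma,\lambda})=\varepsilon$ with probability tending to one.*

*(c) In case 1 with the logistic loss, tuned RankRC satisfies $\mathrm{AUC}(\hat f)\le\varepsilon+o_{\mathbb P}(1)$.*

PROOF. We first choose $\delta$ so that $0<\theta_\sigma\le\varepsilon$ for all $\sigma\in\Sigma$. In cases 1 and 3 this follows from Lemma 7(b), which also gives $\inf_\Sigma\theta_\sigma>0$. In case 2, Lemma 7(a) gives the upper bound. For positivity, note that

$$\Delta(1+|x|^2)^{-(d-2)/2}=-d(d-2)(1+|x|^2)^{-(d+2)/2}<0.$$

Hence $(r^{d-1}u_\sigma')'<0$ for $r>0$, and $u_\sigma$ is strictly decreasing.

With this choice,

$$\Phi_\sigma(0)=\ell(0),\qquad -1\le\Phi_\sigma'(0)=\ell'(0)\big(\varepsilon-(1-\varepsilon)\theta_\sigma\big)<0. \tag{13}$$

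(a) If $b\le0$, convexity and (13) give $\Phi_\sigma(b)\ge\ell(0)$. If $b>0$, then $\ell(-\theta_\sigma b)\ge\ell(0)$. In either case (10) gives the claim.

(b) By uniqueness, $f_{\sigma,\lambda}$ is radial. Its parameter $b$ minimizes $\Phi_\sigma(b)$ plus a positive multiple of $b^2$, so $b>0$ by (13). Its values at the radii $1-\delta$, $1$ and $3$ are therefore strictly decreasing. By Lemma 1(a), $\hat f_{\sigma,\lambda}$ converges to it uniformly in probability. With probability tending to one, it orders the three spheres in the same way, and its AUC is then $\varepsilon$.

(c) By Lemma 1(b), it suffices to show that $\limsup\mathrm{AUC}(f_n)\le\varepsilon$ for every deterministic sequence $f_n\in H_A^{\sigma_n}$ with $1/\sigma_n\in\mathbb N$ and $R(f_n)\to R_0$. The average $\bar f_n$ belongs to the same space, so

$$R_0\le\Phi_{\sigma_n}(b_n)\le R(f_n). \tag{14}$$

By (13), $R_0<\ell(0)$, and convexity gives $\liminf b_n\ge\ell(0)-R_0>0$.

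Let $T_n=f_n(X)-f_n(Y)$, with independent $X\sim U_1$ and $Y\sim U_{1-\delta}$. Its mean is $a_n=-\theta_{\sigma_n}b_n$, so $\limsup a_n<0$. By (14), $\ell(a_n)$ is bounded. Thus $a_n$ eventually lies in a compact subset of $(-\infty,0)$.

Each of the two terms in (10) has a nonnegative Jensen gap, so (14) implies $\mathbb E\ell(T_n)-\ell(a_n)\to0$. The function $\ell(t)-\ell(a_n)-\ell'(a_n)(t-a_n)$ is nonnegative. By strict convexity of the logistic loss, it is at least some fixed $c>0$ for all $t\ge0$ and all large $n$. Taking its expectation at $T_n$ gives $\mathbb P(T_n\ge0)\to0$. Finally, $\mathrm{AUC}(f_n)\le\varepsilon+\mathbb P(T_n\ge0)$. □

Part (a) covers every rule for selecting the coefficients, the penalty and a width in $\Sigma$. For example, Tayal et al. (2018) use the Gaussian kernel with $\sigma^2$ equal to the mean squared distance between sample points. On problem (9) this gives $\sigma\ge\frac12$ with probability tending to one. By case 3, that rule is not universally consistent, whereas tuned RankRC with the same kernel is.

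A two-sided loss asks for margins of comparable size, and this raises the threshold by one.

**Theorem 9.** *If $\ell$ is two-sided and $s<d-1$, there is a problem (9) on which $R(f)-R^*\ge\gamma/4$ for all $\sigma>0$ and all $f\in H_A^\sigma$.*

PROOF. A two-sided loss tends to infinity in both directions. Choose $T>0$ such that $\ell(t)\ge\ell(0)$ for $|t|\ge T$. Set $\varepsilon=\frac12$, and use Lemma 7(a) to arrange $\sup_\sigma|\theta_\sigma|\le\gamma/(2T)$.

If $|b|\ge T$, then $\ell(b)\ge R^*+\gamma$. If $|b|<T$, the Lipschitz property gives $\ell(-\theta_\sigma b)\ge R^*+\gamma/2$. Now apply (10). □

Theorems 6, 8 and 9 together classify the standard analytic kernels.

**Corollary 10.** *With the Gaussian kernel, tuned RankRC is universally consistent for every loss and every dimension. With the kernel $(1+r^2)^{-s/2}$, it is universally consistent if and only if*

$$s>d-2\quad\text{for a one-sided loss},\qquad s\ge d-1\quad\text{for a two-sided loss}.$$

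*When the condition fails, no other choice of width and penalty makes RankRC universally consistent.* □

Any counterexample must have a singular rare class. If $A$ has positive Lebesgue measure, then $V=\mathbb R^d$ in Lemma 2, because a nonzero analytic function vanishes only on a null set. In that case $R_0=R^*$ for every admissible kernel.

## 5. Multi-Level and Mixed Representations

The multi-level method of Tayal et al. (2018) has distributions $P_0,\dots,P_N$ and takes its centres from all levels except the lowest. Suppose that the weights of the pairs of levels converge to $\pi_{ij}$. The limiting risk is

$$\sum_{i>j}\pi_{ij}\iint\ell\big(f(x)-f(z)\big)\,dP_i(x)\,dP_j(z).$$

Let $A$ be the union of the supports of $P_1,\dots,P_N$, let $\rho=\sum_iP_i$, and let the smallest level size play the role of $m_+$. Lemma 1 carries over by applying its deviation bound to each pair of levels, and Theorem 5 applies as stated. Points outside $A$ belong to the lowest level, so raising their scores cannot reduce a one-sided risk. The proof of Theorem 6 therefore gives universal consistency for one-sided losses when $s>d-2$.

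Below the threshold there is an inexpensive repair. Add to the representation $n_-$ majority points chosen independently of their locations, where $n_-\to\infty$ arbitrarily slowly. The centres then become dense in $\operatorname{supp}\rho$. The argument following Lemma 1 gives universal consistency for every admissible kernel and every loss.

## 6. Conclusion

Whether rare class centres suffice for ranking depends on how quickly the kernel decays. For the usual one-sided losses the dividing rate is $r^{2-d}$, and for two-sided losses it is $r^{1-d}$. Above the threshold, tuning the width gives the optimal limiting risk on every compactly supported distribution. Below the Newtonian rate, RankRC can reverse almost every pair in a problem that RankSVM learns perfectly.

The results are asymptotic and give no convergence rates. For one-sided losses, we have settled the boundary case $s=d-2$ for the rational quadratic kernel but not for every admissible kernel. The consistency proof uses analyticity, so it does not cover the Laplace and Matérn kernels.

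## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 36:844–874, 2008.

A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco. The Nyström method for convex loss functions. *J. Mach. Learn. Res.*, 25, 2024. arXiv:2006.10016.

E. De Vito, L. Rosasco, and A. Toigo. Learning sets with separating kernels. *Appl. Comput. Harmon. Anal.*, 37:185–217, 2014.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In *IJCAI*, 2015. arXiv:1208.0645.

R. Herbrich, T. Graepel, and K. Obermayer. Large margin rank boundaries for ordinal regression. In *Advances in Large Margin Classifiers*. MIT Press, 2000.

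N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

G. Lei and L. Shi. Pairwise ranking with Gaussian kernels. arXiv:2304.03185, 2023.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

H. Myleiko, S. Solodky, and V. Semenov. Convergence analysis of Nyström subsampling in covariate shift adaptation for misspecified case. arXiv:2606.22259, 2026.

A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *NIPS*, 2015.

A. Tayal, T. F. Coleman, and Y. Li. RankRC: large-scale nonlinear rare class ranking. *IEEE Trans. Knowl. Data Eng.*, 27, 2015.

A. Tayal, T. F. Coleman, and Y. Li. Bounding the difference between RankRC and RankSVM and application to multi-level rare class kernel ranking. *Data Min. Knowl. Discov.*, 32, 2018.

H. Whitney and F. Bruhat. Quelques propriétés fondamentales des ensembles analytiques-réels. *Comment. Math. Helv.*, 33:132–160, 1959.

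M. Zhu, W. Su, and H. A. Chipman. LAGO: a computationally efficient approach for statistical detection. *Technometrics*, 48, 2006.
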